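# Least Active Time of Event-Triggered Ramp Metering in Mixed-Autonomy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered ramp metering of human-driven vehicles (HVs) and autonomous vehicles (AVs) has been assessed by its release time, the total time for which the signal is held constant. This paper determines how much release time is possible. We consider linear hyperbolic systems with distinct constant speeds and one actuated upstream wave, including the linearized congested two-class Aw-Rascle-Zhang (ARZ) model. Input amplitudes are unrestricted. The signal is called active whenever it is not in a hold of a prescribed minimal length. We prove that the infimal total active time for convergence at a rate better than $\alpha$ is a number $\Theta(\alpha)$ that depends only on the reflection gains and round-trip times. A single burst of any length greater than $\Theta(\alpha)$ suffices for all initial data. No schedule with less active time than $\Theta(\alpha)$ succeeds for generic data, even smooth data. For rationally independent round-trip times, $\Theta$ is given by Weyl's formula for mean motion. For traffic at fixed occupancy, with slower and more widely spaced AVs and each class congested on its own, $\Theta(0)$ is not monotone in the AV penetration rate on long roads. It vanishes near an explicit rate and equals a full round-trip time when either class is rare.

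## I. Introduction

A ramp signal that changes constantly is hard to follow. Zhang and Yu [1] therefore evaluate their event-triggered control (ETC) of mixed-autonomy traffic by its *total release time*. In their simulations this time increases as the AV penetration rate goes from 44% to 53%. We ask what the best possible release time is, over all controllers, and how it depends on the mix of vehicles.

### A. Mixed-autonomy traffic modeling and control

The two-class ARZ model couples the classes through area occupancy [2]. In congestion it has three downstream waves and one upstream wave. Burkhardt, Yu and Krstic [3] used backstepping to bring its linearization to rest in a time $t_f$, the longest round trip of a wave.

Minimal times for reaching rest are now known for large classes of hyperbolic systems; see the survey [4]. Those results concern inputs that may vary throughout one time interval. They do not cover inputs that alternate between varying and holding, or that only seek a given decay rate.

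### B. Event-triggered control

ETC has been developed for cascaded roads [5] and for mixed traffic [1], [6]. Recent designs lengthen the dwell times through performance barriers [7]. These works give sufficient conditions for particular triggers.

On the negative side, periodic sampled-data stabilization requires a finite-dimensional unstable part [8]. Baloul et al. [9] exhibit a system for which no trigger gives both a uniform dwell time and bounded trajectories. Michiels et al. [10] characterize when a low-pass filtered boundary controller can stabilize. These results say when a restricted input fails, but not for how long the restriction must be lifted. Maximum hands-off control [11] minimizes the measure of the support of an input, for finite-dimensional plants on a fixed horizon.

### C. Contribution

We identify the exact threshold $\Theta(\alpha)$ for the total active time.

- Any active time above $\Theta(\alpha)$ is achievable with one burst (Theorem 1). For $\alpha\ge0$ the burst has an event-triggered implementation that is input-to-state stable (Theorem 2).
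- Any active time below $\Theta(\alpha)$ fails for generic smooth data (Theorem 3). The competing input may choose its schedule from the initial state, use an infinite horizon, and make infinitely many isolated updates at no cost.
- For the linearized traffic model the gains are explicit. Under the assumptions stated in the abstract, the optimum is not monotone in the penetration rate (Theorem 4).

Several tools are classical. The reduction to a delay equation is in the spirit of [12]. Lemma 3 adapts the theory of Jessen and Tornehave [13], and formula (14) is Weyl's [14]. Lemma 4 is a Beurling-type interpolation result, close to [15], [16]. Bounding densities by counting dimensions goes back to Landau [17]; see also [18]. There the supporting set is fixed, whereas in Theorem 3 it depends on the data and may be unbounded. To our knowledge, the threshold and its connection with mean motion are new.

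Section II presents the model and defines active time. Section III constructs the burst. Section IV gives the trigger and proves optimality. Section V evaluates the threshold under varying traffic conditions, and Section VI concludes.

## II. Mixed-Autonomy Traffic PDE Model

For $i\in\{\mathrm h,\mathrm a\}$ and $x\in[0,L]$, the model of [1], [3] is

$$
\partial_t\rho_i+\partial_x(\rho_iv_i)=0,\qquad
(\partial_t+v_i\partial_x)(v_i-V_{e,i})=\frac{V_{e,i}-v_i}{\tau_i}.
$$

Here $V_{e,i}=V_i\big(1-(AO/\overline{AO}_i)^{\gamma_i}\big)$ and $AO=(a_{\rm h}\rho_{\rm h}+a_{\rm a}\rho_{\rm a})/W$. The impact area $a_i$ is proportional to the spacing $s_i$. At $x=0$, both densities and the total flow are fixed at equilibrium. At $x=L$, the ramp meter sets the total flow.

### A. Linearized model and reflection gains

Our control model is

$$
\begin{gathered}
w_t+\Lambda w_x=\Sigma(x)w,\qquad w(\cdot,0)=w_0,\\
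w^+(0,t)=Qw^-(0,t),\qquad w^-(L,t)=Rw^+(L,t)+U(t).
\end{gathered}\tag{1}
$$

The state is $w=(w^+,w^-)\in\mathbb R^n\times\mathbb R$. The speeds in $\Lambda=\operatorname{diag}(\lambda_k)$ satisfy $\lambda_{n+1}<0<\lambda_1<\dots<\lambda_n$. The real matrix $\Sigma$ is smooth and has zero diagonal.

We use the standard well-posedness of (1) for $w_0\in L^2$ and $U\in L^2_{\rm loc}$, with $w\in C_tL^2_x\cap C_xL^2_{t,\rm loc}$ [4], [19]. We write $\|w(t)\|$ for the $L^2(0,L)$ norm. The reflection gains and travel times are

$$
g_k=R_kQ_k,\qquad T_0=\frac{L}{|\lambda_{n+1}|},\qquad T_k=T_0+\frac L{\lambda_k},\qquad t_f=T_1 .
$$

For traffic, let $p=\rho_{\rm a}^\star/(\rho_{\rm a}^\star+\rho_{\rm h}^\star)\in(0,1)$ be the penetration rate. As in the nominal setting of [1], assume $v_{\rm h}^\star>v_{\rm a}^\star>0$ and $\kappa=s_{\rm a}/s_{\rm h}\ge1$. Put

$$
\lambda_1=v_{\rm a}^\star,\qquad \lambda_3=v_{\rm h}^\star,\qquad \nu=\lambda_3-\lambda_1,\qquad \beta_i=\gamma_i(V_i-v_i^\star),
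$$

$$
b_{\rm h}=\frac{(1-p)\beta_{\rm h}}{1-p+\kappa p},\qquad b_{\rm a}=\frac{\kappa p\,\beta_{\rm a}}{1-p+\kappa p},
$$

$$
\chi(z)=(z-\lambda_1)(z-\lambda_3)+b_{\rm h}(z-\lambda_1)+b_{\rm a}(z-\lambda_3).
$$

Since $\chi(\lambda_1)<0<\chi(\lambda_3)$, the roots $\lambda_2,\lambda_4$ of $\chi$ satisfy $\lambda_4<\lambda_1<\lambda_2<\lambda_3$. Traffic is congested when $\lambda_4<0$. Finally, let $P_{\rm h}=\nu+b_{\rm a}(1-1/\kappa)$ and $P_{\rm a}=\nu+b_{\rm h}(\kappa-1)$. Both are positive.

**Lemma 1.** *The linearized congested model has the form (1) with $n=3$, and $U$ is a nonzero multiple of the metered flow perturbation. Its gains are*

$$
g_1=\frac{c_1}{|c_4|}e^{-L/(\tau_{\rm a}\lambda_1)},\qquad g_2=\frac{c_2}{|c_4|},\qquad g_3=\frac{c_3}{|c_4|}e^{-L/(\tau_{\rm h}\lambda_3)},\tag{2}
$$

*where $c_1+c_2+c_3+c_4=0$ and*

$$
\begin{aligned}
c_1&=-\frac{\lambda_1P_{\rm a}}{b_{\rm a}\nu},&
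c_2&=\frac{\lambda_2}{\lambda_2-\lambda_4}\Big(\frac{P_{\rm a}}{\lambda_2-\lambda_1}-\frac{P_{\rm h}}{\lambda_3-\lambda_2}\Big),\\
c_3&=\frac{\lambda_3P_{\rm h}}{b_{\rm h}\nu},&
c_4&=\frac{\lambda_4}{\lambda_2-\lambda_4}\Big(\frac{P_{\rm a}}{\lambda_1-\lambda_4}+\frac{P_{\rm h}}{\lambda_3-\lambda_4}\Big)<0 .
\end{aligned}\tag{3}
$$

*Proof.* Let $r_i=a_i\tilde\rho_i$, and let $y_i$ be $a_i\rho_i^\star$ times the perturbation of $v_i-V_{e,i}$. The linearization is

$$
\partial_tr_i+\partial_x\big(v_i^\star r_i-b_i(r_{\rm h}+r_{\rm a})+y_i\big)=0,\qquad
\partial_ty_i+v_i^\star\partial_xy_i=-y_i/\tau_i .
$$

Its flux matrix $\mathbf J$, acting on $\mathbf z=(r_{\rm h},r_{\rm a},y_{\rm h},y_{\rm a})$, has eigenvalues $\lambda_1,\dots,\lambda_4$. The inlet conditions say that $\mathbf z(0,t)$ is a multiple of $\mathbf e=(0,0,a_{\rm h},-a_{\rm a})$. The total flow perturbation is $\mathbf n^{\mathsf T}\mathbf J\mathbf z$, where $\mathbf n=(1/a_{\rm h},1/a_{\rm a},0,0)$.

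Let $c_k$ be the flow carried by the $k$th spectral component of $\mathbf e$. It is the residue at $\lambda_k$ of

$$
z\,\mathbf n^{\mathsf T}(z-\mathbf J)^{-1}\mathbf e=\frac z{\chi(z)}\Big(\frac{P_{\rm h}}{z-\lambda_3}+\frac{P_{\rm a}}{z-\lambda_1}\Big).
$$

This gives (3). The residues sum to zero because the function is $O(z^{-2})$.

Since $c_4\ne0$, the vector $\mathbf e$ has a nonzero fourth characteristic coordinate, and the fourth eigenvector carries nonzero flow. Hence the conditions at both ends can be solved for the incoming waves.

The first and third characteristic coordinates are $y_{\rm a}$ and $y_{\rm h}$, and the other two eigenvectors have $y=0$. The diagonal of the source matrix is therefore $(-1/\tau_{\rm a},0,-1/\tau_{\rm h},0)$. Multiplying $y_i$ by $e^{x/(\tau_iv_i^\star)}$ removes this diagonal and gives (1) and (2). ∎

### B. Release time and active time

**Definition 1.** A *hold* of $U$ is a maximal open interval in $(0,\infty)$ on which $U$ is a.e. constant. Given $\ell>0$, the *release set* is the union of the holds of length at least $\ell$. The *active time* $\mathcal A_\ell(U)$ is the measure of its complement in $(0,\infty)$.

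Release time and active time are complementary on every horizon. The length $\ell$ is the shortest hold that counts as a rest for drivers. A piecewise constant input with dwell time $\ell$ has zero active time.

**Definition 2.** An input *beats the rate* $\alpha\in\mathbb R$ from $w_0$ if $\|w(t)\|\le Me^{-\alpha't}$ for all $t\geq0$, for some $M$ and some $\alpha'>\alpha$.

Beating the rate $0$ means exponential convergence.

## III. Boundary Controller Design

Let $L^2_\sigma$ be the space with norm $\|u\|_\sigma=\|e^{\sigma t}u\|_{L^2(0,\infty)}$. The Laplace transform $u\mapsto\hat u$ identifies it with the Hardy space $H^2(\operatorname{Re}s>-\sigma)$. Signals are extended by zero, and $\mathcal T_c$ denotes delay by $c$. Zeros, and equality on a set of zeros, are always understood with multiplicity.

### A. Reduction to a scalar equation

**Lemma 2.** *Let $d(t)=w^-(0,t+T_0)$ for $t\ge0$. There are $N\in L^1(0,t_f)$ and a bounded linear map $\mathcal F:L^2(0,L)^{n+1}\to L^2(0,t_f)$ such that*

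$$
\mathcal D*d=U+\mathcal Fw_0,\qquad \mathcal D=\delta_0-\sum_{k=1}^ng_k\delta_{T_k}+N .\tag{4}
$$

*For every $\sigma\in\mathbb R$ there is a constant $C$ such that*

$$
\sup_{t\geq0}e^{\sigma t}\|w(t)\|\le C(\|w_0\|+\|d\|_\sigma),\tag{5}
$$

$$
\|d\|_\sigma^2+\|U\|_\sigma^2\le C\Big(\|w_0\|^2+\int_0^\infty e^{2\sigma t}\|w(t)\|^2dt\Big).\tag{6}
$$

*Proof.* Extend $w$ by zero to $t<0$. Integration along characteristics from $\xi$ to $x$ gives

$$
w_j(x,t)=w_j\Big(\xi,t-\frac{x-\xi}{\lambda_j}\Big)+\frac1{\lambda_j}\int_\xi^x(\Sigma w)_j\Big(x',t-\frac{x-x'}{\lambda_j}\Big)dx'+f_j(t).
$$

Here $f_j(t)=\pm w_{0,j}(x-\lambda_jt)$ if $x-\lambda_jt$ lies between $\xi$ and $x$, and $f_j(t)=0$ otherwise. This is a Volterra equation in $x$, and its $m$th iterate is $O(C^m/m!)$. Summing the iterates gives

$$
w(x,\cdot)=\mathcal P_{x,\xi}*w(\xi,\cdot)+F_{x,\xi}.\tag{7}
$$

The matrix measures $\mathcal P_{x,\xi}$ have uniformly bounded variation, and $F_{x,\xi}$ is linear in $w_0$ with $\|F_{x,\xi}\|_{L^2}\le C\|w_0\|$. All supports lie in one compact interval. For $(x,\xi)=(L,0)$ they lie in $[-T_0,L/\lambda_1]$.

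The zeroth term of $\mathcal P_{L,0}$ is $\operatorname{diag}(\delta_{L/\lambda_j})$. Each later term is a sum of images of integrable densities on a simplex, under the travel time along a broken characteristic. Every break changes the speed, because $\Sigma$ has zero diagonal. The travel time is thus a nonconstant affine function, so these terms are absolutely continuous.

Put $\phi=w^-(0,\cdot)$ and insert the boundary conditions into (7). This gives

$$
\mathcal D*\phi=\mathcal T_{T_0}U+f_0,
$$

with $f_0$ supported in $[0,t_f]$. On $[0,T_0]$ the equation reads $\phi+N*\phi=f_0$. Hence $\phi_-=\phi1_{[0,T_0]}$ is a bounded linear function of $w_0$. Equation (4) follows with $\mathcal Fw_0=\mathcal T_{-T_0}(f_0-\mathcal D*\phi_-)$.

By (7), $\|w(x,\cdot)\|_\sigma\le C(\|w(\xi,\cdot)\|_\sigma+\|w_0\|)$. Taking $x=0,L$ and averaging over $\xi$ proves (6). Taking $\xi=0$ bounds both $\|U\|_\sigma$ and the integral in (6) in terms of $\|w_0\|$ and $\|d\|_\sigma$. To obtain (5), average the well-posedness estimate $\|w(t)\|\le C(\|w(t')\|+\|U\|_{L^2(t',t)})$ over $t'\in(t-1,t)$, or take $t'=0$ if $t\le1$. ∎

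### B. Density of the slow modes

Let $\Delta=\widehat{\mathcal D}$ be the characteristic function. Let $\mathbb G$ be the closure in the torus of $\{\omega(y)=(e^{-iyT_k})_{k=1}^n:y\in\mathbb R\}$, with Haar probability measure $d\omega$. Define

$$
D_\omega(s)=1-\sum_{k=1}^ng_k\omega_ke^{-sT_k},\qquad J(x)=\int_{\mathbb G}\log|D_\omega(x)|\,d\omega .
$$

The average of $\log|D_\omega(x+iy)|$ is subharmonic and equals $J(x)$ for every $y$. Hence $J$ is convex. For large $x$ it is affine and tends to zero, so it vanishes there. Our threshold is minus its left derivative:

$$
\Theta(\alpha)=-J'_-(-\alpha)=J''\big([-\alpha,\infty)\big).\tag{8}
$$

The function $\Theta$ is nonnegative, nondecreasing and right-continuous. It does not depend on $\Sigma$.

By the Riemann–Lebesgue lemma, $\Delta(\cdot+iy)-D_{\omega(y)}\to0$ locally uniformly as $|y|\to\infty$. Also, $\Delta(s)\to1$ uniformly as $\operatorname{Re}s\to\infty$. Consequently, the translates $\Delta(\cdot+s)$ with $\operatorname{Re}s\ge-\sigma$ form a normal family, and no limit function vanishes identically. This has three consequences.

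- **(P1)** There is $X$ such that $\Delta$ has no zeros in $\operatorname{Re}s\ge X$. We may take $X$ as large as needed.
- **(P2)** Unit discs centered in $\operatorname{Re}s\ge-\sigma$ contain a bounded number of zeros.
- **(P3)** For each $\eta>0$ there is $c>0$ such that every point of $\operatorname{Re}s\ge-\sigma$ is the center of a circle of radius at most $\eta$ on which $|\Delta|\ge c$.

Let $Z(\sigma)$ be the set of zeros of $\Delta$ in $\operatorname{Re}s\ge-\sigma$.

**Lemma 3.** *Fix $\sigma$ and $\varepsilon>0$. For all large $Y$, uniformly in $y\in\mathbb R$,*

$$
\Theta(\sigma-\varepsilon)-\varepsilon\le\frac{2\pi}Y\,\#\{z\in Z(\sigma):y\le\operatorname{Im}z<y+Y\}\le\Theta(\sigma)+\varepsilon .
$$

*Proof.* Take a test function $\psi(x+iy)=\psi_1(x)\psi_2(y)$ with $\int\psi_2=1$. Put $\Psi(\omega)=\sum_{D_\omega(z)=0}\psi(z)$. By Hurwitz's theorem, $\Psi$ is continuous and

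$$
\sum_{\Delta(z)=0}\psi(z-iy)-\Psi(\omega(y))\to0\qquad(|y|\to\infty).
$$

The linear flow on $\mathbb G$ is uniquely ergodic. The averages of $\Psi(\omega(\cdot))$ over $[y,y+Y]$ therefore converge, uniformly in $y$, to

$$
\int_{\mathbb G}\Psi\,d\omega=\frac1{2\pi}\int_{\mathbb G}\iint\log|D_\omega|\,\nabla^2\psi\;d\omega=\frac1{2\pi}\int\psi_1\,dJ' .
$$

By (P2), the corresponding average of the sum over the zeros of $\Delta$ equals

$$
\frac1Y\sum_{y\le\operatorname{Im}z<y+Y}\psi_1(\operatorname{Re}z)+O(1/Y).
$$

Approximating the indicator of $[-\sigma,X]$ by $\psi_1$ from above and from below proves the claim. ∎

### C. Burst controller

**Lemma 4.** *Let $\sigma_0<\sigma$ and $\theta>\Theta(\sigma_0)$. There is a bounded real linear map $\mathcal I:L^2_\sigma\to L^2(0,\theta)$ such that $\widehat{\mathcal Iu}=\hat u$ on $Z(\sigma_0)$.*

*Proof.* Take $X>-\sigma_0$ as in (P1). By Lemma 3, there is an integer $N_0$ such that, with $Y=2\pi N_0/\theta$, each strip $jY\le\operatorname{Im}s<(j+1)Y$ contains at most $N_0-1$ points of $Z(\sigma_0)$. The same strip contains exactly $N_0$ zeros $\zeta_m$ of

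$$
S_0(s)=1-e^{-\theta(s-X)} .
$$

In each strip, complete the points of $Z(\sigma_0)$ to a list of $N_0$ points $z_m$. First add copies of $X+ijY$ until there are $N_0-1$ points. Then choose the last point so that $\sum z_m=\sum\zeta_m$. Its real part is at least $X$. All these points lie within a fixed distance of $ijY$.

Since the sums agree,

$$
\pi_j(s):=\prod_{m\text{ in list }j}\frac{s-z_m}{s-\zeta_m}=1+O(|s-ijY|^{-2})
$$

for large $|s-ijY|$, uniformly in $j$. Thus $\prod_j\pi_j$ converges. Its modulus is bounded above at any fixed positive distance from the $\zeta_m$, and bounded below at any fixed positive distance from the $z_m$.

The function $S=S_0\prod_j\pi_j$ is entire and vanishes on $Z(\sigma_0)$. Using the maximum principle near the $\zeta_m$, we obtain three bounds:

- $S$ is bounded on $\operatorname{Re}s\ge-\sigma$;
- $e^{\theta s}S$ is bounded on $\operatorname{Re}s\le-\sigma$;
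- $|S|\ge c>0$ on $\operatorname{Re}s=-\sigma$.

On that line, split $\hat u/S=G_++G_-$ into Hardy functions of the right and left half-planes. Define $u_1$ by

$$
\hat u_1=\hat u-SG_+=SG_- .
$$

The first expression belongs to the right Hardy space, so $u_1$ vanishes for $t<0$. The second, multiplied by $e^{\theta s}$, belongs to the left Hardy space, so $u_1$ vanishes for $t>\theta$. Moreover, $\hat u_1=\hat u$ on $Z(\sigma_0)$. This set is symmetric under conjugation, so we may take $\mathcal Iu=\operatorname{Re}u_1$. ∎

**Theorem 1.** *Let $\alpha\in\mathbb R$ and $\theta>\Theta(\alpha)$. There are $\alpha'>\alpha$, $M\ge1$ and a bounded linear map $\mathcal B:L^2(0,L)^{n+1}\to L^2(0,\theta)$ with the following property. For every $w_0$, the input $U=\mathcal Bw_0$, extended by zero, gives*

$$
\|w(t)\|\le Me^{-\alpha't}\|w_0\|.\tag{9}
$$

*In particular, $\mathcal A_\ell(U)\le\theta$ for every $\ell>0$.*

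*Proof.* By right-continuity, choose $\alpha<\alpha'<\sigma_0<\sigma$ with $\Theta(\sigma_0)<\theta$. Set $\mathcal B=-\mathcal I\mathcal F$. The entire function $G=\hat U+\widehat{\mathcal Fw_0}$ vanishes on $Z(\sigma_0)$. Its $L^2$ norms on vertical lines in $\operatorname{Re}s\ge-\sigma$ are at most $C\|w_0\|$.

Let $\eta=(\sigma_0-\alpha')/2$. For $\operatorname{Re}s\ge-\alpha'$, property (P3), the maximum principle and the mean value inequality give

$$
\Big|\frac{G(s)}{\Delta(s)}\Big|^2\le c^{-2}\max_{|z-s|\le\eta}|G(z)|^2\le C\iint_{|z-s|\le2\eta}|G|^2 .
$$

Integrating along vertical lines shows that $G/\Delta$ has norm at most $C\|w_0\|$ in $H^2(\operatorname{Re}s>-\alpha')$. By (4), $\hat d=G/\Delta$ for large $\operatorname{Re}s$. Hence $\|d\|_{\alpha'}\le C\|w_0\|$, and (5) gives (9). ∎

## IV. Event-Triggered Controller Design

### A. Triggering condition

A disturbance can excite the unstable modes again, so the burst must be restarted when necessary. Let $\alpha\ge0$, and take $\theta,\mathcal B,M,\alpha'$ from Theorem 1. Choose $\alpha''\in(\alpha,\alpha')$ and $t_{\rm d}\ge\theta+\ell$ with $2Me^{-(\alpha'-\alpha'')t_{\rm d}}\le1$.

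**Definition 3.** Set $t_0=0$. On $[t_k,t_{k+1})$ apply $U=\mathcal T_{t_k}\mathcal Bw(t_k)$, where

$$
t_{k+1}=\inf\big\{t\ge t_k+t_{\rm d}:\ \|w(t)\|>2Me^{-\alpha'(t-t_k)}\|w(t_k)\|\big\}.
$$

**Theorem 2.** *Add a disturbance $e\in L^\infty(\mathbb R_+;L^2(0,L)^{n+1})$ to the PDE in (1). Under Definition 3, events are at least $t_{\rm d}$ apart, each costs at most $\theta$ of active time, and*

$$
\|w(t)\|\le2Me^{-\alpha''t}\|w_0\|+C\|e\|_\infty .
$$

*If $e=0$, the initial event is the only one.*

*Proof.* The first two claims hold by construction, and the last follows from (9). On $[t_k,t_k+t_{\rm d}]$, superposition and (9) give

$$
\|w(t)\|\le2Me^{-\alpha'(t-t_k)}\|w(t_k)\|+C_{\rm d}\|e\|_\infty .
$$

The trigger and continuity extend this inequality up to $t_{k+1}$. The choice of $t_{\rm d}$ then yields

$$
\|w(t_{k+1})\|\le e^{-\alpha''(t_{k+1}-t_k)}\|w(t_k)\|+C_{\rm d}\|e\|_\infty .
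$$

Iterating and summing a geometric series of ratio $e^{-\alpha''t_{\rm d}}$ proves the estimate. ∎

### B. Optimality of the active time

We now show that no arrangement of bursts and holds improves on $\Theta(\alpha)$. A set is *meager* if it is a countable union of nowhere dense sets. Its complement in a complete metric space is dense, and we call the elements of that complement generic.

**Theorem 3.** *Let $\alpha\in\mathbb R$. Let $\mathcal X$ be $L^2$, a Sobolev space $H^m$ with $m\in\mathbb N$, or $C^\infty$, on $[0,L]$. For all $w_0$ outside a meager subset of $\mathcal X$, every $U\in L^2_{\rm loc}$ that beats the rate $\alpha$ from $w_0$ satisfies*

$$
\mathcal A_\ell(U)\ge\Theta(\alpha)\qquad\text{for every }\ell>0 .
$$

*Proof.* Fix $0\le\theta<\Theta(\alpha)$, $\ell>0$, $\alpha'>\alpha$ and $M$. Let $\mathcal S$ be the set of $w_0\in\mathcal X$ that admit an input with $\mathcal A_\ell(U)\le\theta$ and $\|w(t)\|\le Me^{-\alpha't}$. The exceptional set is a countable union of such sets, so it suffices to show that $\mathcal S$ is nowhere dense.

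Suppose otherwise. Then there are $w_*$, $m\ge1$ and $r>0$ such that

$$
w_*+v\in\overline{\mathcal S}\quad\text{for all smooth }v\text{ with }\|v\|_{H^m}\le r.\tag{10}
$$

Choose $\alpha<\sigma_0<\sigma<\sigma_1<\alpha'$. For large $\Omega$, let $Z_\Omega$ consist of the points of $Z(\sigma_0)$ with $|\operatorname{Im}z|\le\Omega$. By Lemma 3, their number $n_\Omega$ satisfies

$$
(\Theta(\alpha)-o(1))\,\Omega/\pi\le n_\Omega\le C\Omega .
$$

In the real space $L^2_\sigma$, let $K$ be the orthogonal complement of the functions whose transforms vanish on $Z_\Omega$. It has dimension $n_\Omega$. Let $\Pi$ be the orthogonal projection onto $K$. All constants below are independent of $\Omega$.

*Step 1: an estimate in $K$.* Let $\mathcal R$ be the rectangle

$$
-\tfrac12(\sigma+\sigma_0)\le\operatorname{Re}s\le X+1,\qquad|\operatorname{Im}s|\le\Omega+1 .
$$

Let $F$ be holomorphic near $\mathcal R$ and real on the real axis. We claim that the unique $\xi\in K$ with $\hat\xi=F$ on $Z_\Omega$ satisfies

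$$
\|\xi\|_\sigma\le C\Omega\max_{\mathcal R}|F|.\tag{11}
$$

Let $B(s)=\prod_{z\in Z_\Omega}(s-z)/(s+\bar z+2\sigma)$. The boundary $\partial\mathcal R$ stays a fixed distance from $Z_\Omega$. On it, (P2) gives

$$
|B(s)|^{-2}=\prod_{z\in Z_\Omega}\Big(1+\frac{4(\operatorname{Re}s+\sigma)(\operatorname{Re}z+\sigma)}{|s-z|^2}\Big)\le C .
$$

The sum $G$ of the principal parts of $F/B$ is given outside $\mathcal R$ by

$$
G(s)=\frac1{2\pi i}\oint_{\partial\mathcal R}\frac{F(z)}{B(z)}\frac{dz}{s-z}.
$$

The function $BG$ lies in $H^2(\operatorname{Re}s>-\sigma)$ and equals $F$ on $Z_\Omega$. On $\operatorname{Re}s=-\sigma$ we have $|B|=1$, and Minkowski's inequality bounds the $L^2$ norm of $G$ by $C\Omega\max_{\mathcal R}|F|$. Projecting onto $K$ proves (11).

*Step 2: smooth data fill a ball in $K$.* Fix $\theta_1>\Theta(\sigma_0)$ and put $t_*=\theta_1+m$. Define the continuous linear map

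$$
\mathfrak m(w_0)=\Pi\,\mathcal T_{t_*}\mathcal Fw_0 .
$$

For $u\in C_c^\infty(0,t_*)$, let $v_u$ be the state reached at time $t_*$ from rest under the input $u$. Differentiating (1) in time and using $w_x=\Lambda^{-1}(\Sigma w-w_t)$ shows that $v_u$ is smooth and $\|v_u\|_{H^m}\le C\|u\|_{H^m}$.

Apply (4) to this trajectory, and again to its part after $t_*$. Subtraction gives

$$
u-\mathcal T_{t_*}\mathcal Fv_u=\mathcal D*(d\,1_{[0,t_*]}).
$$

The transform of the right side vanishes at the zeros of $\Delta$. Thus $\mathfrak m(v_u)=\Pi u$.

Let $\mu$ be the $m$-fold convolution power of $e^{-\sigma t}1_{[0,1]}$. Then

$$
\hat\mu(s)=\Big(\frac{1-e^{-(s+\sigma)}}{s+\sigma}\Big)^m,\qquad |1/\hat\mu|\le C\Omega^m\ \text{ on }\mathcal R .
$$

Given $\xi\in K$, we have $|\hat\xi|\le C\|\xi\|_\sigma$ on $\mathcal R$. Apply Step 1 to $\hat\xi/\hat\mu$, obtaining $\xi'\in K$. With $\mathcal I$ from Lemma 4 for the length $\theta_1$, put $u=\mu*\mathcal I\xi'$. Then

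$$
u\in H_0^m(0,t_*),\qquad\Pi u=\xi,\qquad\|u\|_{H^m}\le C\Omega^{m+1}\|\xi\|_\sigma .
$$

Since $C_c^\infty$ is dense in $H^m_0$, (10) implies

$$
\overline{\mathfrak m(\mathcal S)}\ \text{ contains a ball in }K\text{ of radius }\varrho=c\,\Omega^{-m-1}.\tag{12}
$$

*Step 3: inputs with little active time lie near a few subspaces.* Let $w_0\in\mathcal S$, with input $U$. By (6), $\|U\|_{\sigma_1}+\|d\|_{\sigma_1}\le C$. The transform of (4) is therefore valid on $Z_\Omega$, and

$$
\mathfrak m(w_0)=-\Pi\,\mathcal T_{t_*}U .
$$

Put $\gamma=\Omega^{-1/2}$. Choose a multiple $T=O(\log\Omega)$ of $\gamma$ such that the part of $U$ after $T$ contributes at most $\Omega^{-m-2}$ to this vector. This is possible because that contribution is at most $Ce^{-(\sigma_1-\sigma)T}$.

Divide $[0,T]$ into cells of length $\gamma$. Call a cell *quiet* if its interior lies in a hold of length at least $\ell$, and *busy* otherwise. A busy cell either misses the release set or contains an endpoint of such a hold. At most $T/\ell+1$ of these holds meet $[0,T]$. The busy cells therefore have total length at most

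$$
\theta+2(T/\ell+1)\gamma=\theta+o(1).
$$

On a quiet cell, $U$ lies in a one-dimensional space. To treat a busy cell, translate it to $[0,\gamma]$ and call the restricted input $u$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2\theta<\Theta(\alpha)$. Fix a real function $\psi\in C_c^\infty(-\varepsilon/2,1+\varepsilon/2)$ equal to $1$ on $[0,1]$.

Expand $u$, extended by zero, in a Fourier series on $(-\varepsilon\gamma/2,\gamma+\varepsilon\gamma/2)$, and multiply by $\psi(t/\gamma)$:

$$
u(t)=\sum_ju_j\,\psi(t/\gamma)e^{i\varpi_jt},\qquad\varpi_j=\frac{2\pi j}{(1+\varepsilon)\gamma}.
$$

Keep the terms with $|\varpi_j|\le(1+\varepsilon)\Omega$. Their sum lies in a fixed real space of dimension at most $(1+\varepsilon)^2\gamma\Omega/\pi+1$.

For a discarded term and $s\in\mathcal R$, we have $\gamma|\operatorname{Im}s-\varpi_j|\ge c|j|$ and $|j|\ge c\,\Omega^{1/2}$. Hence $|\hat\psi(\gamma(s-i\varpi_j))|\le C_q|j|^{-q}$ for every $q$. By Cauchy–Schwarz, the transform of the discarded sum is $O(\Omega^{-q})\|u\|_{L^2}$ on $\mathcal R$, for every $q$.

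Translating the cells back, summing over them, bounding $\|U\|_{L^2(0,T)}$ and applying (11) each cost at most a fixed power of $\Omega$, because $T=O(\log\Omega)$. The total error in $K$ is thus at most $\Omega^{-m-2}$ for large $\Omega$.

We conclude that $\mathfrak m(w_0)$ lies within $2\Omega^{-m-2}$ of a subspace $V\subset K$ that depends only on which cells are busy. Moreover,

$$
\dim V\le(1+\varepsilon)^2\theta\,\Omega/\pi+o(\Omega).
$$

So $V$ has codimension at least $c'\Omega$ in $K$, for some $c'>0$. There are at most $2^{T/\gamma}=e^{o(\Omega)}$ such subspaces.

*Step 4: comparison of volumes.* Consider the closed $\delta$-neighborhood of a subspace $V$ of codimension $k$. Its intersection with a ball of radius $\varrho$ lies in the product of a $\varrho$-ball in $V$ and a $\delta$-ball in $V^\perp$. A product of two $\varrho$-balls fits in a ball of radius $\sqrt2\varrho$. The neighborhood therefore occupies at most the fraction $2^{n_\Omega/2}(\delta/\varrho)^k$ of the ball.

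Here $\delta/\varrho\le C/\Omega$ and $k\ge c'\Omega$. Together, the neighborhoods from Step 3 occupy at most the fraction

$$
\exp\big(O(\Omega)-c'\Omega\log\Omega\big)\longrightarrow0 .
$$

Their union is closed and contains $\mathfrak m(\mathcal S)$. This contradicts (12) for large $\Omega$. ∎

**Remark 1.** If $\Theta(0)>0$, no piecewise constant input with a dwell time gives exponential convergence from generic smooth data, even if the dwell time depends on the data. The hypotheses under which [1] obtains both properties include a uniform bound on $\partial_xw^+(L,t)$. In this regime they cannot all hold for generic data.

## V. Active Time Under Varying Traffic Conditions

### A. Closed form of the threshold

**Lemma 5.** *Put $A_k=|g_k|e^{\alpha T_k}$. For arbitrary round-trip times,*

$$
\Theta(\alpha)=\begin{cases}0&\text{if }\sum_kA_k<1,\\ T_j&\text{if }A_j>1+\sum_{k\ne j}A_k .\end{cases}\tag{13}
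$$

*If the $T_k$ with $g_k\ne0$ are rationally independent, then*

$$
\Theta(\alpha)=\sum_{k:\,g_k\ne0}T_k\;\mathbb P\Big\{A_k\ge\Big|1+\sum_{j\ne k}A_je^{i\varphi_j}\Big|\Big\},\tag{14}
$$

*where the phases $\varphi_j$ are independent and uniformly distributed.*

*Proof.* For (13), factor the dominant term out of $D_\omega(x)$, for $x$ near $-\alpha$. Expand the logarithm of the remaining factor in a power series. A monomial of nonzero frequency has mean zero on $\mathbb G$, and a monomial of zero frequency does not depend on $x$. Thus $J$ has slope $0$ or $-T_j$, respectively.

For (14), discard the zero gains, so that $\mathbb G$ is the full torus. Then $J(x)$ is the value at $u_k=\log|g_k|-xT_k$ of the convex function

$$
\mathcal N(u)=\mathbb E\log\Big|1+\sum_ke^{u_k+i\varphi_k}\Big| .
$$

Jensen's formula in the phase $\varphi_k$ gives

$$
\mathcal N(u)=\mathbb E\max\Big\{u_k,\ \log\Big|1+\sum_{j\ne k}e^{u_j+i\varphi_j}\Big|\Big\}.
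$$

With at least two nonzero gains, ties have probability zero. All partial derivatives then exist, and at $x=-\alpha$ they equal the probabilities in (14). A convex function with all partial derivatives is differentiable, so the chain rule proves (14). With one nonzero gain, $J(x)=\max(0,u_k)$, and (14) follows directly from (8). ∎

If exactly two gains are nonzero and $1,A_j,A_k$ are the sides of a triangle, the weight of $T_k$ in (14) is the angle opposite $A_k$ divided by $\pi$.

**Remark 2.** In the traffic model $g_1\ne0$, so (13) gives $\Theta(\alpha)=t_f$ for all sufficiently large $\alpha$. By Theorem 3, reaching rest in finite time generically requires active time at least $t_f$. The backstepping controller of [3] is therefore optimal for this task among all schedules, however long their horizon.

### B. Different AV penetration rates

We vary $p$ at fixed equilibrium occupancy. The speeds $v_i^\star$ and the coefficients $\beta_i$ then remain fixed.

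**Theorem 4.** *Assume $v_{\rm h}^\star>v_{\rm a}^\star>0$ and $\kappa\ge1$. Assume also $\beta_i>v_i^\star$ for both classes, so that each is congested on its own. Then the mixed traffic is congested for every $p\in(0,1)$, and the following hold.*

1. *For every $L$ and $\alpha$, we have $\Theta(\alpha)=T_2$ whenever $p$ is sufficiently close to $0$ or to $1$. As $p\to0$, $\Theta(\alpha)/t_f\to1$.*
2. *The gain $g_2$ vanishes at exactly one penetration rate $p_*$, given by*

$$
\frac{p_*}{1-p_*}=\frac1{\sqrt\kappa}\,\frac{\lambda_*-v_{\rm h}^\star+\beta_{\rm h}}{\lambda_*-v_{\rm a}^\star+\beta_{\rm a}},\qquad
\lambda_*=\frac{\sqrt\kappa\,v_{\rm h}^\star+v_{\rm a}^\star}{\sqrt\kappa+1}.\tag{15}
$$

3. *If $|g_1|+|g_3|<1$ at $p_*$, which holds for all sufficiently large $L$, then $\Theta(0)=0$ for $p$ near $p_*$.*

*Proof.* Since $b_{\rm h}/\beta_{\rm h}+b_{\rm a}/\beta_{\rm a}=1$,

$$
\chi(0)=\lambda_1\lambda_3\big(1-b_{\rm h}/\lambda_3-b_{\rm a}/\lambda_1\big)<0 .
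$$

Hence $\lambda_4<0$.

As $p\to0$, we have $b_{\rm a}\to0$, $\lambda_2\to\lambda_1$ and $\lambda_4\to\lambda_3-\beta_{\rm h}<0$. By (3), $c_1\to-\infty$, while $c_3$ and $c_4$ have finite nonzero limits. The $c_k$ sum to zero, so $c_2/|c_1|\to1$. Therefore $g_3$ stays bounded, and

$$
|g_2|\to\infty,\qquad |g_1/g_2|\to e^{-L/(\tau_{\rm a}\lambda_1)}<1,\qquad T_1-T_2\to0 .
$$

The second case of (13) applies with $j=2$. As $p\to1$, we have $\lambda_2\to\lambda_3$, and the same argument applies with indices $1$ and $3$ exchanged. This proves the first claim.

Evaluating $\chi$ at $\lambda_3$ and $\lambda_1$ gives

$$
b_{\rm h}\nu=(\lambda_3-\lambda_2)(\lambda_3-\lambda_4),\qquad b_{\rm a}\nu=(\lambda_2-\lambda_1)(\lambda_1-\lambda_4).
$$

Substituting these into $P_{\rm a}$ and $P_{\rm h}$ yields

$$
\begin{aligned}
&\nu\big[(\lambda_3-\lambda_2)P_{\rm a}-(\lambda_2-\lambda_1)P_{\rm h}\big]\\
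&\qquad=\big[\kappa(\lambda_3-\lambda_2)^2-(\lambda_2-\lambda_1)^2\big]\Big[\lambda_3-\lambda_4-\frac{\lambda_1-\lambda_4}\kappa\Big].
\end{aligned}
$$

The last factor is positive. By (3), $g_2=0$ exactly when $\lambda_2=\lambda_*$. The equation $\chi(\lambda_*)=0$ is linear in $p/(1-p)$, and its solution is (15).

Finally, $g_1$ and $g_3$ tend to zero as $L\to\infty$. The third claim follows from (13) and continuity of the gains. ∎

The mechanism is visible in (2). Relaxation damps the two waves that travel with the vehicle classes. It does not damp the wave of speed $\lambda_2$, whose reflection gain diverges when either class becomes rare.

### C. Numerical values

We take the parameters reported in [1] as exact: $v_{\rm h}^\star=32$ km/h, $v_{\rm a}^\star=15$ km/h, $\kappa=15/8$, $\tau_{\rm h}=30$ s and $\tau_{\rm a}=60$ s. Their fundamental diagrams give $\beta_{\rm h}=120$ km/h and $\beta_{\rm a}=90$ km/h. Table I evaluates (2), (3) and (13); no simulation is involved.

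**Table I. Least active time for exponential convergence, $L=1$ km.**

| $p$ | $g_1$ | $g_2$ | $g_3$ | $\Theta(0)$ (s) | $t_f$ (s) |
|---|---|---|---|---|---|
| 10% | −0.105 | 6.30 | 0.011 | 246 | 282 |
| 30% | −0.035 | 1.75 | 0.028 | 207 | 284 |
| 38% | −0.027 | 0.85 | 0.039 | 0 | 285 |
| 44% | −0.023 | 0.15 | 0.050 | 0 | 285 |
| 50% | −0.020 | −0.64 | 0.064 | 0 | 286 |
| 60% | −0.016 | −2.35 | 0.099 | 179 | 286 |
| 80% | −0.010 | −10.7 | 0.287 | 168 | 287 |

Formula (15) gives $p_*\approx45.2\%$. The nominal rate in [1] is $46.3\%$, so that example lies very close to the mix at which the undamped reflection disappears. The penetration experiment in [1] fixes inflow rather than occupancy and uses a finite horizon, so Table I does not reproduce it.

On shorter roads the threshold can take intermediate values. For $p=p_*$ and $L=250$ m,

$$
|g_1|\approx0.455,\qquad |g_3|\approx0.876,\qquad T_1\approx71.3\ \text{s},\qquad T_3\approx39.4\ \text{s}.
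$$

In km/h, $\lambda_2=(360-34\sqrt{30})/7$ and $(\lambda_2+36)(\lambda_4+36)=-2652$. Hence $\lambda_4$ is irrational, and so is $T_1/T_3$. The triangle angles opposite $|g_1|$ and $|g_3|$ are about $27.1^\circ$ and $61.1^\circ$. Formula (14) gives $\Theta(0)\approx24$ s, about one third of $t_f$.

## VI. Conclusion and Future Work

For system (1), the infimal total active time needed to beat the rate $\alpha$ is $\Theta(\alpha)$, which is $2\pi$ times the density of the modes that must be removed. One burst comes arbitrarily close to this value, and no schedule improves on it for generic data. In the traffic setting of Theorem 4, adding AVs on a long road can first reduce the necessary active time to zero and then raise it again.

The results concern the linearized model, full-state information and asymptotic decay. Input amplitudes are unrestricted, and a burst close to the threshold may be large. Theorem 4 depends on the inlet conditions of [1], [3], which fix both class densities. We have not determined whether the infimum is attained. The effects of saturation, state estimation and nonlinear wave interactions on the threshold remain open.
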